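\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How large can the gradients of fixed-stepsize ADAM remain?\\
Dimensions one, two and three differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact gradients and a fixed stepsize $\alpha$, the ADAM algorithm may keep
the gradient away from zero on a function of $n$ variables that is bounded below
and has an $L$-Lipschitz gradient. We determine how far away. For
$\beta_1\le\beta_2$ and $n\ge3$, the worst value of $\liminf_k\|g_k\|/(L\alpha)$
is $n+(n/(1-\beta_1))^{2/3}$, up to absolute constants. It lies between $1/4$ and
$1/2$ for $n=1$. For $n=2$ it is of order $(1-\beta_1)^{-1/3}$, provided
$1-\beta_2\le(1-\beta_1)^{11/9}$. For $n\ge3$, matching bounds are given for all
other values of the parameters as well.
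\end{abstract}

{\small\textbf{Keywords:} ADAM algorithm, momentum, worst-case analysis,
deterministic nonconvex optimization.}

\section{Introduction}

This note measures how badly the ADAM algorithm \cite{KB} can fail when its
stepsize is fixed. Consider minimizing a function $f:\R^n\to\R$ which is bounded
below and whose gradient is $L$-Lipschitz in the Euclidean norm. Writing
$g_k=\nabla f(x_k)$, the algorithm is
\begin{align}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\label{m}\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\label{v}\\
x_{k+1}&=x_k-\alpha d_k,\qquad d_k=m_k/a_k,\qquad a_k=\sqrt{v_k},\label{x}
\end{align}
where $(\beta_1,\beta_2)\in[0,1)^2$, $\alpha>0$, operations are componentwise and
$0/0=0$. As in \cite{Toint}, we take $m_{-1}=g_0$ and $v_{-1}=g_0^2$.
Equivalently, $m_k$ and $v_k$ are moving averages over all $j\le k$, with
$g_j=g_0$ for $j<0$. The $i$-th component of $g_k$ is $[g_k]_i$, and we drop the
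brackets when discussing a single component.

Several kinds of failure are known: for online problems \cite{RKK,HM}, for finite
sums \cite{Zhang}, and through limit cycles on quadratics \cite{BW}. Our starting
point is the example of Toint \cite{Toint}, a univariate function on which
$|g_k|=L\alpha/6$ for every $k$, whatever $\beta_1$ and $\beta_2$. He points out
that the failure carries over to every dimension, so that its occurrence depends
neither on the parameters nor on $n$. We ask whether the same is true of its size,
that is of
\[
\Gamma_n=\Gamma_n(\beta_1,\beta_2)
=\sup\ \liminf_{k\to\infty}\frac{\|g_k\|}{L\alpha},
\]
the supremum being over all $L$, $\alpha$, $f$ and $x_0$ for which the iteration
is defined. Thus $\delta/(L\Gamma_n)$ is the largest stepsize that guarantees
$\liminf_k\|g_k\|\le\delta$. Independent copies of Toint's example give
$\Gamma_n\ge\sqrt n/6$.

To describe the answer, let
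\[
T=\frac1{1-\beta_1},\qquad T_2=\frac1{1-\beta_2},\qquad t=\frac T{T_2},\qquad
\Omega=\{(\beta_1,\beta_2):\beta_1=0\ \text{ or }\ \beta_1^2<\beta_2\}.
\]
On $\Omega$ we have $t<2$, and we set $N=nS$, where
\[
S=1\ \text{ if }\beta_1\le\beta_2,\qquad
S=\frac{(1-\beta_1)^2}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\ge1
\ \text{ if }\beta_1^2<\beta_2<\beta_1 .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We
prove that
\begin{align}
\tfrac14\le\Gamma_1&\le\tfrac12
 &&\text{if }\beta_1\le\beta_2,\label{R1}\\
(T^4\lambda^3)^{1/13}\lesssim\Gamma_2&\lesssim T^{1/3}
 &&\text{if }\beta_1\le\beta_2,\text{ where }\lambda=\min(t^{-1/2},T^{1/9}),\label{R2}\\
\Gamma_n&\asymp N+(NT)^{2/3}
 &&\text{if }n\ge3\text{ and }(\beta_1,\beta_2)\in\Omega,\label{R3}
\end{align}
and that $\Gamma_n=\infty$ outside $\Omega$ for $n\ge2$. The two sides of
\eqref{R2} agree when $1-\beta_2\le(1-\beta_1)^{11/9}$. In that range, the
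exponent of the momentum memory $T$ is therefore exactly $0$ on the line, $1/3$ in
the plane and $2/3$ in every higher dimension.

Existing upper bounds address other aspects of the method. Those of \cite{DBBU}
assume bounded gradients, and those of \cite{LDL} concern the dependence on $n$ of
stochastic rates. The closest to ours are the deterministic analyses of Wang et
al.\ \cite{Wang}, written for a scalar $v_k$ and $\beta_1^2<\beta_2$, and of
Vaswani, Sun and Babanezhad \cite{VSB}, for the componentwise method and
$\beta_1\le\beta_2$. The first is optimal in the accuracy, the smoothness constant
and the initial gap, and we use a variant of its Lyapunov function. The second
controls momentum through the usual recursive bound on $m_k-g_k$, which is linear
in $T$. We know of no earlier result that identifies the true dependence on $T$
and $n$, or that distinguishes the three cases above.

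\section{The examples}\label{sec:ex}

Following \cite{Toint}, we first prescribe the gradients and then find a function
by interpolation. The new ingredient is a division of roles between components.
Some have small gradients but, ADAM being scale invariant, take long steps. The
interpolating function rises along these steps, and this makes up for the decrease
caused by the other components, whose gradients are large.

In what follows, $\sum$ without limits is a sum over $0\le k<K$, and $O(1)$ is a
quantity bounded independently of $K$. The \emph{mean} of an infinite sequence
$u_k$ is $\limsup_K K^{-1}\sum u_k$.

\subsection{From gradients to a function}

Let $(g_k)$ be a bounded sequence in $\R^n$ and define $d_k$ by
\eqref{m}--\eqref{x}. Suppose that, for a unit vector $\nu$ and constants $A\ge1$,
$B\ge0$ and $\gamma>0$, the numbers $h_k=\ip\nu{d_k}$ are positive and
\begin{equation}\label{cond}
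\|d_k\|\le Ah_k,\qquad \|g_{k+1}-g_k\|\le Bh_k,\qquad
\sum\big(\ip{g_k}{d_k}-\gamma h_k^2\big)\le O(1).
\end{equation}
The last condition holds if the mean of $\ip{g_k}{d_k}$ is less than
$\gamma\liminf_k h_k^2$. Set $\alpha=1$, $L=4\gamma+3AB$, $x_0=0$, $f_0=0$ and
\[
x_{k+1}=x_k-d_k,\qquad f_{k+1}=f_k-\ip{g_k}{d_k}+\gamma h_k^2 .
\]
For $j<k$, let $\eta=h_j+\dots+h_{k-1}$. Then $\|x_k-x_j\|\ge\eta$,
$\|g_k-g_j\|\le B\eta$, and $\|\frac12(g_j+g_k)-g_l\|\le\frac12B\eta$ for
$j\le l\le k$. Hence
\begin{equation}\label{wells}
\big|f_k-f_j-\tfrac12\ip{g_j+g_k}{x_k-x_j}\big|
\le\big(\gamma+\tfrac12AB\big)\eta^2
\le\frac L4\|x_k-x_j\|^2-\frac1{4L}\|g_k-g_j\|^2 .
\end{equation}
We now apply \cite[Theorem~3.4]{ALM}. It states that, if the outer inequality in
\eqref{wells} holds for all pairs in an arbitrary family of triples
$(x_k,f_k,g_k)$, then
\[
f=\operatorname{conv}\big(\psi+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2,
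\qquad
\psi(x)=\inf_k\big\{f_k+\ip{g_k}{x-x_k}+\tfrac L2\|x-x_k\|^2\big\},
\]
has an $L$-Lipschitz gradient and satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.
Here conv denotes the convex envelope. The number
$f_{\rm low}=\inf_k(f_k-\|g_k\|^2/(2L))$ is finite by \eqref{cond}, and
$\psi\ge f_{\rm low}$. Since $f_{\rm low}+\frac L2\|\cdot\|^2$ is convex, we get
$f\ge f_{\rm low}$ (see \cite{DS} for a similar observation). ADAM applied to $f$
from the origin generates the $x_k$, and so \textit{conditions \eqref{cond} imply
that}
\begin{equation}\label{real}
\Gamma_n\ge\frac{\liminf_k\|g_k\|}{4\gamma+3AB}.
\end{equation}

To check the last condition in \eqref{cond}, consider a component for which
$\inf_ka_k>0$. From \eqref{m},
\[
g_km_k=m_k^2+\frac{T-1}2\Big[m_k^2-m_{k-1}^2+\frac{(g_k-m_{k-1})^2}{T^2}\Big].
\]
By convexity,
$1/a_k-1/a_{k+1}\le(v_{k+1}-v_k)/(2a_k^3)\le g_{k+1}^2/(2T_2a_k^3)$. Dividing by
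$a_k$ and summing by parts thus gives
\begin{equation}\label{cost}
\sum g_kd_k\le\sum\Big[\frac{m_k^2}{a_k}+\frac{t\,g_{k+1}^2m_k^2}{a_k^3}
+\frac{(g_k-m_{k-1})^2}{Ta_k}\Big]+O(1).
\end{equation}

\subsection{A constant gradient}

Call a component \emph{driving} if $g_k=\delta q^k$ for $k\ge0$, where $\delta>0$
and $\max(\beta_1,\sqrt{\beta_2})<q\le1$. Its steps $d_k$ are positive and
independent of $\delta$, and summing geometric series shows that
\[
d_k^2\to S(q)=\frac{(1-\beta_1)^2(1-\beta_2/q^2)}{(1-\beta_2)(1-\beta_1/q)^2}.
\]
If $\beta_1\le\beta_2$ we choose $q=1$, so that $d_k=1$. If
$\beta_1^2<\beta_2<\beta_1$ we choose $q=\beta_2/\beta_1$. Then $\mu_k=m_k/g_k$
and $\xi_k=v_k/g_k^2$ start from $1$ and satisfy
$\mu_k=1-\beta_1+\rho\mu_{k-1}$ and $\xi_k=1-\beta_2+\rho\xi_{k-1}$ with
$\rho=\beta_1^2/\beta_2>\beta_1$, whence $\mu_k\ge1$ and $\xi_k\le2\mu_k$.
Everywhere in $\Omega$ we therefore have
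\begin{equation}\label{drive}
d_k^2\ge\tfrac12\qquad\text{and}\qquad d_k^2\to S .
\end{equation}
Outside $\Omega$, we have $1-\beta_2/q^2\ge1-\beta_1/q$, so that $S(q)\to\infty$
as $q$ decreases to $\beta_1$.

Now take $n-1$ driving components and one component equal to $1$. Then $d_k$ tends
to a positive vector $d_\infty$ with $\|d_\infty\|^2=1+(n-1)S(q)$. With
$\nu=d_\infty/\|d_\infty\|$, conditions \eqref{cond} hold with $A$ independent of
$\delta$, and with $B\to0$ and $\gamma\to\|d_\infty\|^{-2}$ as $\delta\to0$. We
deduce from \eqref{real} that \textit{$\Gamma_n=\infty$ outside $\Omega$ when
$n\ge2$, and that, in $\Omega$,}
\begin{equation}\label{low1}
\Gamma_n\ge\tfrac14\big(1+(n-1)S\big).
\end{equation}
For $n=1$ one may take $\gamma=1$ and $B=0$. This is the example of \cite{Toint},
with its Lipschitz constant reduced from $6/\alpha$ to $4/\alpha$.

\subsection{A rotating gradient}

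When $n\ge3$, a large gradient can rotate in a plane, so that momentum averages
most of it away. (Planar rotations are also used against the heavy-ball method in
\cite{GTD}.) Let $(\beta_1,\beta_2)\in\Omega$ and $h=\sqrt{(n-2)S}$, so that
$N/3\le h^2\le N$. If $T\le10^3h$, then $(NT)^{2/3}\le100N$ and \eqref{low1}
already gives the lower bound in \eqref{R3}. Otherwise, set
\[
\omega=(hT^2)^{-1/3}\le10^{-2},\qquad G=h/\omega=(h^2T)^{2/3},
\]
and note that $\omega T\ge10$. Take $n-2$ driving components, and let $\nu$ be the
normalized sum of their coordinate vectors. By \eqref{drive}, $h_k^2\ge\frac12$
and $h_k\to h$. Choose $k_0$ such that $h_k\ge h/2$ for $k\ge k_0$, and let the
two remaining components of $g_k$ be
\[
G\cos\theta_k\quad\text{and}\quad G\sin\theta_k,\qquad
\theta_k=\tfrac\pi4+\omega(k-k_0)_+ .
\]
Their squares are $\frac12G^2(1\mp\sin(2\omega(k-k_0)_+))$. The $\beta_2$-moving
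average of this sine is at most
\[
\frac{2(1-\beta_2)}{|1-\beta_2e^{2\mathrm i\omega}|}\le\frac4{T\sin2\omega}\le\frac12
\]
in absolute value. Both components thus satisfy $G/2\le a_k\le G$ and $|d_k|\le2$
for all $k$. As $G\omega=h$, the first two conditions in \eqref{cond} hold with
$A,B\lesssim1$ when $\delta$ is small. The norm of the momentum of the rotating
pair tends to $G(1-\beta_1)/|1-\beta_1e^{\mathrm i\omega}|\le G/(T\sin\omega)$. By
\eqref{cost}, the contribution of this pair to the mean of $\ip{g_k}{d_k}$ is
therefore
\[
\lesssim\frac G{(\omega T)^2}+\frac GT=h^2+\frac h{\omega T}\le2h^2 .
\]
That of the driving components vanishes with $\delta$. We may then take
$\gamma\lesssim1$, and \eqref{real} gives $\Gamma_n\gtrsim G$. Together with
\eqref{low1}, this shows that \textit{$\Gamma_n\gtrsim N+(NT)^{2/3}$ in $\Omega$
for every $n\ge3$.}

\subsection{An alternating gradient in the plane}

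When $n=2$, the second component will alternate in sign. The first must drive the
iterates, and must also become large briefly whenever the second passes through
zero. Tall spikes are added to the second component in order to inflate its
denominator $a_k$.

Let $\beta_1\le\beta_2$. In view of \eqref{low1}, we may assume that $T$ exceeds a
large absolute constant. With $\lambda$ as in \eqref{R2}, set
\[
c=(T^4\lambda^3)^{1/13},\qquad s=(T^3\lambda^{12})^{1/13},\qquad
H=(T^8\lambda^{19})^{1/13}.
\]
Since $1\le\lambda\le T^{1/9}$, these numbers satisfy
\begin{equation}\label{rel}
\begin{gathered}
c^4=sT,\qquad H^2=\lambda^2sT,\qquad H^3=c^3s^4,\\
\lambda^3\le c\le H,\qquad \lambda\le s,\qquad c\le s^2\le T,\qquad
H\lambda^2\le c^3\le T.
\end{gathered}
\end{equation}
A \emph{cycle} is a finite sequence $(y_j)_{-p\le j<p}$, where $y_{-j}=-y_j$ and,
for $0\le j\le p$,
\begin{align*}
y_j&=\min(j,\,p-j,\,c),&p&=\lceil c^3\rceil&&\text{(slow cycle)},\\
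y_j&=\min(\lambda j,\,\lambda(p-j),\,c)+(H-|\lambda j-H|)_+,
&p&=\lceil2c^3/\lambda^3\rceil&&\text{(fast cycle)}.
\end{align*}
In both cases $y_0=y_{\pm p}=0$ and the cycle sums to zero. Let $(z_k)_{k\ge0}$ be
the periodic sequence whose period consists of $\lceil\lambda^2T/c^3\rceil$ slow
cycles followed by $\lceil\lambda^3T/c^3\rceil$ fast ones. The period has length
$P\asymp\lambda^2T\le T_2$. Its slow part has length at least $2T$, and its fast
part has length $\asymp T$. Let $W$ be the set of indices that belong to a fast
cycle or precede one by at most $T$, and let
$r_k=\max(1,\lambda-\operatorname{dist}(k,W))$. For $k\ge0$, define
\[
[g_k]_2=z_k+(s^2-k)_+,\qquad [g_k]_1=r_k+\big(c-|[g_k]_2|\big)_+ .
\]
Then $\|g_k\|\ge c/\sqrt2$ for all $k$. The transient term $(s^2-k)_+$ serves only
to make $g_0=(1,s^2)$.

We first estimate the denominators. We have $|[g_k]_2|<c$ for $\lesssim c$ indices
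of a slow cycle and $\lesssim c/\lambda$ indices of a fast one, and $r_k>1$ for
$\lesssim T$ indices of a period. The sum of $[g_k]_1^2$ over a period is
therefore $\asymp P$. The spikes of a fast cycle contribute $\asymp H^3/\lambda$
to the sum of $[g_k]_2^2$, so this sum over a period is $\asymp s^4P$ by
\eqref{rel}. Both estimates also hold over any $P$ negative indices. Because
$P\lesssim T_2$, the weights in the average defining $v_k$ vary by a bounded
factor within a period. Hence
\[
[a_k]_1\asymp1\quad\text{and}\quad[a_k]_2\asymp s^2\qquad\text{for all }k.
\]

Next, $[m_k]_1\ge1$ for all $k$, and
$[m_k]_1\ge(1-\beta_1^T)\lambda\ge\lambda/2$ in fast cycles. With $\nu=(1,0)$, we
get $h_k\gtrsim1$ in slow cycles and $h_k\gtrsim\lambda$ in fast ones. The
increments of $g_k$ are $\lesssim1$ and $\lesssim\lambda$ respectively, so that
$B\lesssim1$.

To bound $[m_k]_2$, let $Z_k=z_0+\dots+z_k$, with $Z_k=0$ for $k<0$. The two
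spikes of a fast cycle are adjacent and cancel each other. Thus
$|Z_k|\lesssim c^4=sT$ outside the spikes, and
$|Z_k|\lesssim c^4+H^2/\lambda\lesssim\lambda sT$ inside them. The spikes occupy a
fraction $\lesssim H/c^3\le\lambda^{-2}$ of the period, so the mean of $Z_k^2$ is
$\lesssim s^2T^2$. The contribution of $z$ to $[m_k]_2$ is
$(Z_k-\bar Z_{k-1})/T$, where $\bar Z$ is the $\beta_1$-moving average of $Z$. It
is therefore $\lesssim\lambda s\le s^2$ in absolute value, and its square has mean
$\lesssim s^2$. The contribution of the transient term is at most $s^2$ and tends
to zero. Hence $|[d_k]_2|\lesssim1$ and $A\lesssim1$.

Finally, for the second component, the three terms in \eqref{cost} have means
$\lesssim1$, $\lesssim t\lambda^2\le1$ and $\lesssim s^2/T\le1$. For the first
component, $g_kd_k\lesssim g_k^2+m_k^2$, which has mean $\lesssim1$. We may thus
take $\gamma\lesssim1$, and we conclude from \eqref{real} that
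\textit{$\Gamma_2\gtrsim(T^4\lambda^3)^{1/13}$ whenever $\beta_1\le\beta_2$.}

\section{The upper bounds}

We now consider an arbitrary run with $(\beta_1,\beta_2)\in\Omega$. Replacing $f$
by $f(\alpha\,\cdot)/(L\alpha^2)$, we assume that $L=\alpha=1$, so that
$\|g_{k+1}-g_k\|\le\|d_k\|$. In each component, $a_k\ge\beta_1a_{k-1}$, and
$a_k=0$ implies $m_k=0$.

\subsection{Steps and decrease}

Consider one component. If $\beta_1^2<\beta_2<\beta_1$, the Cauchy--Schwarz
inequality gives the classical bound $d_k^2\le S$. If $\beta_1\le\beta_2$, the
bound $d_k^2\le1$ holds on average. This is essentially due to Xie and Li
\cite{XL}, but we need a localized version. Let $w$ and $\bar v$ be the
$\beta_1$-moving averages of $g^2$ and $v$. Moving averages commute, so $\bar v$
is also the $\beta_2$-moving average of $w$. Comparing the two recurrences for
$\bar v$ gives $v_k=tw_k+(1-t)\bar v_{k-1}$. Since $m_k^2\le w_k$, it follows that
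$d_k^2\le1/t$.

Suppose that $t<1$ and that the component is not identically zero. Then $v_k$ and
$\bar v_{k-1}$ are positive for large $k$, and
\[
d_k^2-1\le\frac{1-t}t\Big(1-\frac{\bar v_{k-1}}{v_k}\Big)
\le\frac{1-t}t\log\frac{v_k}{\bar v_{k-1}}.
\]
For $\hat v\in(0,\infty]$, the function $\phi=\log\min(\cdot,\hat v)$ is concave
and nondecreasing, and therefore
\[
\mathbf 1_{\{v_k\le\hat v\}}\log\frac{v_k}{\bar v_{k-1}}
\le\phi(v_k)-\phi(\bar v_{k-1})\le T\big[\phi(\bar v_k)-\phi(\bar v_{k-1})\big].
\]
Summing with $\hat v=4$, we obtain
\begin{equation}\label{local}
\sum d_k^2\,\mathbf 1_{\{v_k\le4\}}\le\sum\mathbf 1_{\{v_k\le4\}}+O(1)
\qquad(\beta_1\le\beta_2).
\end{equation}
With $\hat v=\infty$ we obtain $\sum d_k^2\le K+O(\log K)$, because bounded steps
imply $\bar v_K=O(K^2)$. Both conclusions are obvious if $t=1$ or if the component
vanishes. Adding the components, we have, everywhere in $\Omega$,
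\begin{equation}\label{steps}
\sum\|d_k\|^2\le NK+o(K).
\end{equation}

Now let $b_k=T(a_k-\beta_1a_{k-1})\ge0$. In each component,
\[
2g_kd_k=2T(a_kd_k-\beta_1a_{k-1}d_{k-1})d_k
\ge b_kd_k^2+T\big(a_kd_k^2-\beta_1a_{k-1}d_{k-1}^2\big).
\]
Since $f(x_{k+1})\le f(x_k)-\ip{g_k}{d_k}+\frac12\|d_k\|^2$ and $f$ is bounded
below, summation yields
\begin{equation}\label{energy}
\sum\ip{m_k}{d_k}\le\sum\ip{a_k+b_k}{d_k^2}\le\sum\|d_k\|^2+O(1).
\end{equation}
We also note that
\begin{equation}\label{inf}
\liminf_k\|g_k\|>0\quad\text{implies}\quad\sum_{k=0}^\infty\|d_k\|^2=\infty .
\end{equation}
Indeed, if $d_k\to0$, then $g_{k+1}-g_k\to0$, and hence $m_k-g_k\to0$ and
$a_k-|g_k|\to0$ componentwise. The entry of $|d_k|$ corresponding to the largest
entry of $|g_k|$ would then tend to $1$.

\subsection{Dimension one}

Let $n=1$ and $\beta_1\le\beta_2$. By concavity,
$a_k\ge\beta_2a_{k-1}+(1-\beta_2)|g_k|$, that is $b_k\ge(1-t)a_{k-1}+t|g_k|$. If
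$\liminf_k|g_k|>\frac12$, then $\liminf_k(a_k+b_k)>1$. By \eqref{energy},
$\sum d_k^2$ is then bounded, which contradicts \eqref{inf}. Thus
\textit{$\Gamma_1\le\frac12$ whenever $\beta_1\le\beta_2$}, and \eqref{R1} is
proved. Equality holds for $\beta_1=0$, as is seen with $f(x)=\frac12x^2$ and
$x_0=\frac12$.

\subsection{Any dimension}

We use a discrete inequality of Landau--Kolmogorov type: a sequence cannot be
large if its moving average and its increments are both small. Let
$E_k[u_j]=(1-\beta_2)\sum_{j\le k}\beta_2^{k-j}u_j$, and define
\[
V_k=E_k\big[\|g_j\|^2\big],\qquad M_k=E_k\big[\|m_j\|^2\big],\qquad
J_k=E_k\big[\|g_j-g_{j-1}\|^2\big],\qquad D_k=\frac{M_k}{\sqrt{V_k}}.
\]
Since $V_k=\|a_k\|^2$, we have
\begin{equation}\label{mV}
\|m_k\|^2\le\sqrt{V_k}\,\ip{m_k}{d_k}.
\end{equation}
Moreover $V_k\ge\beta_2^{k-j}V_j$ for $j\le k$, so that
$D_k\le(1-\beta_2)\sum_{j\le k}\beta_2^{(k-j)/2}\ip{m_j}{d_j}$. These weights add
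up to $1+\sqrt{\beta_2}\le2$. Using \eqref{energy} for the first sum and the
Lipschitz condition for the second, we get
\begin{equation}\label{DJ}
\sum D_k\le2\sum\|d_k\|^2+O(1),\qquad \sum J_k\le\sum\|d_k\|^2 .
\end{equation}
For an integer $\ell\ge1$, averaging $g_j=m_j+(T-1)(m_j-m_{j-1})$ over $\ell$
consecutive indices gives
\[
g_j=\frac1\ell\sum_{i=0}^{\ell-1}m_{j-i}+\frac{T-1}\ell(m_j-m_{j-\ell})
+\sum_{i=0}^{\ell-1}\frac{\ell-1-i}\ell(g_{j-i}-g_{j-i-1}).
\]
Minkowski's inequality for $E_k$ then yields
\begin{equation}\label{LK}
\sqrt{V_k}\le\frac1\ell\sum_{i=0}^{\ell-1}\sqrt{M_{k-i}}
+\frac T\ell\Big(\sqrt{M_k}+\sqrt{M_{k-\ell}}\Big)
+\sum_{i=0}^{\ell-1}\frac{\ell-1-i}\ell\sqrt{J_{k-i}} .
\end{equation}
Let $X_K=K^{-1}\sum\sqrt{V_k}$. We average \eqref{LK} over $k$, write
$M_k=D_k\sqrt{V_k}$, and use the Cauchy--Schwarz inequality with \eqref{DJ} and
\eqref{steps}. This gives
\[
X_K\le\Big(1+\frac{2T}\ell\Big)\sqrt{(2N+o(1))X_K}+\frac{\ell-1}2\sqrt N+o(1),
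\]
and hence
\[
\limsup_KX_K\le2N\Big(1+\frac{2T}\ell\Big)^2+(\ell-1)\sqrt N
\le4N+\frac{16NT^2}{\ell^2}+(\ell-1)\sqrt N .
\]
We choose $\ell=\lceil3N^{1/6}T^{2/3}\rceil$. Finally,
$\sqrt{V_k}\ge E_k[\|g_j\|]$, so that
$(K+p)X_{K+p}\ge(1-\beta_2^p)\sum\|g_k\|$ for every $p\ge1$. Letting $K$ and then
$p$ tend to infinity, and restoring $L$ and $\alpha$, we find that \textit{for
every $n\ge1$ and $(\beta_1,\beta_2)\in\Omega$, every run of ADAM satisfies}
\begin{equation}\label{up}
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\|g_k\|
\le L\alpha\big(4N+5(NT)^{2/3}\big).
\end{equation}
This completes the proof of \eqref{R3}.

\subsection{Dimension two}

Let $n=2$, $\beta_1\le\beta_2$ and again $L=\alpha=1$. Suppose that
$\|g_k\|\ge c=\Lambda T^{1/3}$ for all large $k$. We derive a contradiction when
$\Lambda$ is a sufficiently large absolute constant. By \eqref{up},
$c\lesssim T^{2/3}$. Hence $T\gtrsim\Lambda^3$ is large and $c\le T$. Define
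\[
Q_k=\|d_k\|^2+\ip{m_k}{d_k}+D_k+J_k,
\]
so that $\sum Q_k\le5\sum\|d_k\|^2+O(1)$ by \eqref{energy} and \eqref{DJ}. It is
enough to prove that
\begin{equation}\label{claim}
\sum\mathbf 1_{\{[v_k]_i\le4\}}\le\frac1{40}\sum Q_k+O(1)\qquad(i=1,2).
\end{equation}
Indeed, a component satisfies $d_k^2\le\frac12m_kd_k$ when $v_k>4$. Together with
\eqref{local}, \eqref{claim} and \eqref{energy}, this gives
\[
\sum\|d_k\|^2\le\frac12\sum\ip{m_k}{d_k}+\frac1{20}\sum Q_k+O(1)
\le\frac34\sum\|d_k\|^2+O(1),
\]
which contradicts \eqref{inf}.

We begin with a pointwise bound. Note that $\beta_2^{-j}\le4$ for $j\le T_2$.
Taking $\ell=\lceil T^{2/3}\rceil\le T_2$ in \eqref{LK}, we may thus use
$M_{k-j}\le4M_k$ and $J_{k-j}\le4J_k$. We obtain
$\sqrt{V_k}\lesssim T^{1/3}\sqrt{M_k}+T^{2/3}\sqrt{J_k}$, and hence
$\sqrt{V_k}\lesssim T^{2/3}(D_k+\sqrt{J_k})$. By \eqref{mV},
\begin{equation}\label{point}
Q_k\le640\quad\text{implies}\quad\|m_k\|\lesssim T^{1/3}.
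\end{equation}

By symmetry, we prove \eqref{claim} for $i=1$ only. Choose $k_0$ such that
$\|g_k\|\ge c$ and $V_k\ge c^2/2$ for $k\ge k_0$, and such that $[v_{k_0}]_1>0$
unless the first component is identically zero. An \emph{episode} is a maximal
interval of the set $\{k:\ k_0<k<K,\ [v_k]_1\le16\}$ that contains at least $T_2$
indices. Every $k\in(k_0+T_2,K)$ with $[v_k]_1\le4$ belongs to an episode, again
because $\beta_2^{-j}\le4$ for $j\le T_2$. It therefore suffices to bound the
total length $Y$ of the episodes.

Let $u_k=g_k/a_k$ and $R_k=[u_k]_1^2+[u_k]_2^2/[a_k]_2$. In a component with
$v_{k-1}>0$, we have $u_k^2=1+(T_2-1)(1-v_{k-1}/v_k)$, and so, by convexity,
\[
u_k^2\le1+(T_2-1)\log\frac{v_k}{v_{k-1}},\qquad
\frac{u_k^2}{a_k}\le\frac1{a_k}+2(T_2-1)\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big).
\]
An episode that does not start at $k_0+1$ is preceded by an index where
$[v_k]_1>16$. By the first inequality, the sum of $[u_k]_1^2$ over it is at most
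its length. For an episode starting at $k_0+1$, the same holds up to $O(1)$. On an
episode and at the preceding index, $[v_k]_1\le32$, and thus $[a_k]_2\ge1$. By the
second inequality, the sum of $[u_k]_2^2/[a_k]_2$ over an episode is at most three
times its length. The sum of $R_k$ over all episodes is therefore at most
$4Y+O(1)$.

Now cut the episodes into disjoint blocks of $4\lfloor T/4\rfloor\le T_2$
consecutive indices, discarding the remainders. The blocks cover at least $Y/2$
indices. Those on which the average of $R_k$ is at most $16$ then cover at least
$Y/4-O(1)$ indices. Inequality \eqref{claim} follows if the average of $Q_k$
exceeds $160$ on each of them.

Suppose, on the contrary, that the averages of $R_k$ and $Q_k$ on some block are
at most $16$ and $160$. For $j=1,\dots,4$, the $j$-th quarter of this block
contains an index $k_j$ with $Q_{k_j}\le640$. In each component,
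$d_k=\beta_1(a_{k-1}/a_k)d_{k-1}+u_k/T$. Thus $|d_k|\le|d_{k-1}|+|u_k|/T$, which
implies $d_k^2\le d_{k-1}^2+2|u_kd_k|/T$. We bound $2|u_kd_k|$ by $u_k^2+d_k^2$ in
the first component and by $u_k^2/a_k+a_kd_k^2$ in the second, and obtain
\[
\|d_k\|^2\le\|d_{k-1}\|^2+(R_k+Q_k)/T .
\]
Starting from $k_1$, we deduce that $\|d_k\|^2\le640+176$ on the last three
quarters, where the gradient therefore changes by at most $29$ per iteration.

If $|[g_k]_1|\ge c/2$ somewhere in these three quarters, then $|[g_k]_1|\ge c/4$
at $\gtrsim\min(c,T)=c$ of their indices. But
$[g_k]_1^2\le16R_k$ sums to at most $256T$ over the block. This gives
$c^3\lesssim T$, which is false for large $\Lambda$. Consequently
$|[g_k]_2|\ge c/2$ throughout the last three quarters and, its increments being at
most $29$, $[g_k]_2$ has constant sign there. Then \eqref{m} gives
\[
\big|[m_{k_4}]_2-\beta_1^{k_4-k_2}[m_{k_2}]_2\big|
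\ge\big(1-\beta_1^{\lfloor T/4\rfloor}\big)\frac c2\gtrsim\Lambda T^{1/3},
\]
which contradicts \eqref{point} for large $\Lambda$. This proves \eqref{claim}. We
have thus shown that \textit{$\Gamma_2\lesssim T^{1/3}$ whenever
$\beta_1\le\beta_2$}, which completes the proof of \eqref{R2}.

\bigskip

In terms of stepsizes, our results show that, \textit{for $n\ge3$ and
$\beta_1\le\beta_2$, the largest fixed stepsize for which ADAM achieves
$\liminf_k\|g_k\|\le\delta$ on every function that is bounded below and has an
$L$-Lipschitz gradient is, up to absolute constants,}
\[
\frac\delta L\,\min\Big\{\frac1n,\ \Big(\frac{1-\beta_1}n\Big)^{2/3}\Big\}.
\]

For $\beta_1\le\beta_2$, the lower bounds persist if the denominator in \eqref{x}
is replaced by $\sqrt{\epsilon+v_k}$ or $\epsilon+\sqrt{v_k}$. Indeed, all
components of $v_k$ are then bounded away from zero in the examples of
Section~\ref{sec:ex}. Multiplying the gradients by a large factor therefore makes
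the relative effect of $\epsilon$ on the steps uniformly small. Conditions
\eqref{cond} continue to hold, with $B$, $\gamma$ and hence $L$ multiplied by
essentially the same factor.

Our description is incomplete in three respects, all in dimensions one and two. We
have not found the exact constant in \eqref{R1} for $\beta_1>0$. When
$(1-\beta_1)^{11/9}<1-\beta_2\le1-\beta_1$, the two sides of \eqref{R2} differ,
the extreme case being $T^{4/13}\lesssim\Gamma_2\lesssim T^{1/3}$ for
$\beta_1=\beta_2$. Finally, we have not determined the order of $\Gamma_1$ for
$\beta_2<\beta_1$, nor that of $\Gamma_2$ for $\beta_1^2<\beta_2<\beta_1$.

\end{document}
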